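# Short Regret Proofs for Private Distributed Recommendation: The T-PriDO Bound at Large Horizons and a Jointly Private Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main theorem of Zhou, Wang, Guo, Gong and Zheng bounds the regret of T-PriDO, a private contextual bandit algorithm for a network of agents. We prove their inequality, with its printed constants, in one line for every horizon above an explicit threshold. This is possible because its leading term is superlinear. A counterexample shows that the inequality does not hold for all horizons and parameters. We then give a short proof of the conclusion it was meant to support, sublinear regret together with privacy. This proof concerns a *modified* algorithm with a known horizon, a trusted third party and *joint* differential privacy. It uses the original smoothness assumptions and a near-optimality dimension $d_0$ that is uniform over the $d_c$-dimensional contexts. For a fixed network and privacy level, the regret after $n$ rounds is $O(n^{(d+1)/(d+2)}(\ln n)^{1/(d+2)})$, where $d=d_c+d_0$.

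**Index Terms**—Contextual bandits, joint differential privacy, distributed recommendation, hierarchical partitions, regret.

## 1 Introduction

### 1.1 Motivation

In a distributed recommender system, each service provider learns faster by using its neighbors' observations. Those observations describe individual users, so sharing them calls for a privacy guarantee. Zhou *et al.* [1] proposed T-PriDO for this task. Their main result [1, Thm. 3] is a four-term regret bound, offered as evidence that privacy and sublinear regret can be achieved together.

Their analysis must handle two separately growing partitions, running confidence bounds, tree-aggregated noise and the exponential mechanism. It is placed in a supplement whose lemmas are numbered at least up to eight. We ask how much of this is needed, both for the printed inequality and for the intended conclusion.

### 1.2 Related Work and Technical Comparison

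*Tree-based bandits.* Weak Lipschitz smoothness and the counting of near-optimal clusters come from HOO [2]. Splitting a cluster when its statistical error matches its diameter is the rule of HCT [3]. Our definition of $d_0$ follows [4]. Refining contexts and items together is due to Slivkins [5], whose contextual zooming is the closest non-private method. The exponent $(d+1)/(d+2)$ is the familiar one of [5], [6]. The algorithms in [2], [3], [5] keep updating their indices. Ours assigns each index once, so one sample mean per region has to be controlled.

*Networks.* Kolla *et al.* [7] analyzed one-hop sharing and the use of dominating sets. Our Lemma 3 applies the layering argument of Lykouris *et al.* [8] to agents instead of arms. Federated tree search without contexts is studied in [9].

*Privacy.* Shariff and Sheffet [10] showed that standard differential privacy for contexts forces linear regret, and adopted joint privacy [11] instead. Proposition 2 is their observation in the present model. Our stopping test and its shift proof are those of AboveThreshold [12, Thm. 3.23]. Releasing one noisy mean per fresh batch appears in [13]. Ending batches by a private test appears in [14] and, for linear contextual bandits, in [15], which is the closest precedent for our mechanism. The step from a private transcript to joint privacy is the billboard argument [16]. Related private models include nonparametric pricing [17], locally private nonparametric bandits [18] and finitely many private contexts [19].

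We claim none of these devices as new. We combine them so that the regret analysis needs three short lemmas and the Hoeffding–Azuma inequality. We know of no proof of [1, Thm. 3] other than the one in its supplement. We have not seen that supplement, so our comparison rests on the main text of [1].

### 1.3 Contributions

1) We prove the printed inequality for T-PriDO itself at all horizons above an explicit threshold (Theorem 1).

2) We show that the unrestricted inequality is false, reading its undefined symbol $\hat H$ as a tree depth (Proposition 1). We also show that sublinear regret is impossible in general if a user's own recommendation must hide that user's context (Proposition 2).

3) For a modified algorithm with a known horizon and a trusted third party, we prove joint privacy (Theorem 2) and, under Assumptions 1–3, sublinear regret (Theorem 3). Theorem 4 is the version for dominating sets.

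Thus we do not prove [1, Thm. 3] without a restriction, since it fails without one. Nor do we prove sublinear regret for the unmodified T-PriDO.

Section 2 gives the model and Section 3 treats the printed bound. Sections 4 and 5 analyze the modified algorithms, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 System Model

**Agents.** There are $m$ agents on an undirected graph with independence number $\alpha$. The set $\mathrm N_a$ consists of agent $a$ and its neighbors, and $k=\max_a|\mathrm N_a|$. The horizon $n\ge3$ is known, and $T=mn$.

**Items.** The item space $\mathcal I$ has a dissimilarity $D_i$ and a public binary tree of clusters, common to all agents. The root is $\mathcal I$, and each cluster is partitioned by its two children.

**Users.** In each round, every agent meets one user with a context $c\in\mathcal C=[0,1]^{d_c}$, where $d_c\ge1$. It recommends an item $x$ and receives a reward in $[0,1]$. We order users by round and then by agent. Given the past and the current choice, the reward has mean $\mu(x,c)$. Contexts may depend arbitrarily on the past.

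**Trusted third party (TTP).** The TTP holds the agents' raw reports and publishes noisy statistics. Everything it publishes is called the *transcript*.

### 2.2 Adversary Model

A user's *record* consists of a context and the reward that the user would give to each item. Two fixed arrays of records are *adjacent* if they differ for one user.

An algorithm is *$\varepsilon$-jointly differentially private* if, for all adjacent arrays and all events $F$,
$$\mathbb P(Y\in F)\le e^{\varepsilon}\,\mathbb P'(Y\in F),$$
where $Y$ consists of the transcript and the items recommended to all other users. This protects one user's context and reward against outsiders, other users and other agents, even if they collude.

### 2.3 Performance Analysis

As in [1], the maximum $\mu_c^*=\max_x\mu(x,c)$ is attained. The *gap* of $x$ is $\Delta(x,c)=\mu_c^*-\mu(x,c)$. The regret $R(n)$ is the sum of the gaps of all $T$ recommendations. The first two assumptions are those of [1], with Euclidean distance on contexts.

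**Assumption 1.** For all items $x,y$ and contexts $c,c'$:

(a) $|\mu(x,c)-\mu(x,c')|\le L_c\|c-c'\|_2$, where $L_c>0$;

(b) $|\mu(x,c)-\mu(y,c)|\le\max\{D_i(x,y),\Delta(y,c)\}$.

**Assumption 2.** Clusters of depth $h$ have diameter between $\psi_1\gamma^h$ and $r_h:=\psi\gamma^h$, where $0<\psi_1<\psi$ and $0<\gamma<1$.

The near-optimality dimension $d_0$ is not defined in the main text of [1]. We use the following form.

**Assumption 3.** There are $C_0>0$ and $d_0\ge0$ such that, for every $c$ and $h$, at most $C_0r_h^{-d_0}$ clusters of depth $h$ contain an item $x$ with $\Delta(x,c)\le6r_h$.

There are only $2^h$ clusters of depth $h$, so this always holds with $d_0=\ln2/\ln(1/\gamma)$. The assumption therefore serves only to fix the rate. We write $L=L_c\sqrt{d_c}$ and $d=d_c+d_0$.

## 3 The Regret Bound of T-PriDO

### 3.1 Statement and Proof

T-PriDO has parameters $\lambda,p,\varepsilon>0$ and $\xi>6$. Put
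$$\beta=\frac1{d_c(1+p)},\qquad u=\Big(\frac{n}{4\lambda\ln n}\Big)^{\beta}.$$
Under side conditions involving only $d_c$, $d_0$ and $p$, [1, Thm. 3] asserts
$$\mathbb E[R(n)]\le B_1+B_2+B_3+B_4,\tag{1}$$
where
$$\begin{aligned}
B_1&=4nLu(1+\varrho),\\
B_2&=\xi\ln n\Big(\frac{2}{3\gamma\psi\psi_1^{d_0}}+\frac{64mG_u}{3\gamma^2}\Big)\Big(1+\frac1\varrho\Big)\Big(\frac{\varrho Lu}{\psi}\Big)^{-d_0},\\
B_3&=\frac{24\xi G_umL}{\varepsilon\psi^2\psi_1^{d_0}}(\ln n)^{3+(d_0+3)\beta}\,n^{(3+2p-d_0)\beta/p}\Big(\frac{\varrho L}{\psi}\Big)^{-d_s},\\
B_4&=2mL_c(\ln n)^3/\varepsilon .
\end{aligned}$$
Here $G_u>0$ is a network constant, equal to $1$ for a single agent. Also $\varrho=\psi_1\gamma^{\hat H}/(L_cD_{\mathcal C_n})$, where $D_{\mathcal C_n}$ is the smallest side length of a context cell. The main text of [1] does not define $\hat H$ or $d_s$. The following theorem holds whatever their values.

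**Theorem 1.** *Every algorithm, and in particular T-PriDO, satisfies (1) whenever*
$$\frac n{\ln n}\ge4\lambda\Big(\frac m{4L}\Big)^{d_c(1+p)}.\tag{2}$$
*For fixed parameters, this covers all but finitely many $n$.*

*Proof:* Condition (2) says that $4Lu\ge m$. Gaps are at most $1$ and each $B_i$ is nonnegative, so $R(n)\le mn\le4nLu\le B_1+B_2+B_3+B_4$. □

### 3.2 Limits of the Statement

**Proposition 1.** *Read $\hat H$ as any depth in $[0,n+1]$, which includes every depth T-PriDO can reach, and $d_s$ as any fixed real number. For all $d_c,p,\xi,\varepsilon$ there are $n,L_c,\lambda$ and a one-agent instance, satisfying Assumptions 1–3 with $d_0=0$, on which T-PriDO violates (1).*

*Proof:* We use the standard two-point argument. Take $\mathcal I=[0,1]$ with the usual distance and dyadic clusters, and let $\psi=1$ and $\gamma=\psi_1=1/2$. Fix any context sequence. With $\delta=1/(4\sqrt n)$, consider Bernoulli rewards with means
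$$\mu_\pm(x,c)=\tfrac34-\tfrac12\big|x-(\tfrac12\pm\delta)\big|\in[\tfrac14,\tfrac34].$$
Both instances satisfy the assumptions for every $L_c>0$, with $d_0=0$ and $C_0=26$.

The two means differ by at most $\delta$. The relative entropy between Bernoulli laws with means $q,q'$ is at most $(q-q')^2/(q'(1-q'))$. For any algorithm, the chain rule therefore bounds the relative entropy between the two histories by $16n\delta^2/3=1/3$. By Pinsker's inequality their total variation distance is below $1/2$. Hence the item $x_t$ of each round satisfies
$$\mathbb P_+(x_t\le\tfrac12)+\mathbb P_-(x_t>\tfrac12)\ge\tfrac12 .$$
Each of these events costs at least $\delta/2$ in its instance. So one instance has $\mathbb E[R(n)]\ge n\delta/8=\sqrt n/32$.

Fix $n$ with $\sqrt n/32>87\xi\ln n+1$. At most one context cell is split per round, so $D_{\mathcal C_n}\in[2^{-n},1]$ and $\varrho L_c\in[2^{-n-2},2^{n-1}]$. Uniformly over this range and over $\lambda$, letting $L_c\to0$ gives $B_3,B_4\to0$ and $B_2\to(260/3)\xi\ln n$. Choose $L_c$ so that $B_2+B_3+B_4\le87\xi\ln n$, and then choose $\lambda$ so large that $B_1\le1$. Now (1) fails on one of the two instances. □

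The term $B_1$ grows faster than $n$, so (1) does not imply sublinear regret. Presumably $u^{-1}$ was intended in place of $u$. However, [1, Sec. 2.1] also aims to hide a user's context from an attacker who sees that user's recommended item. No sublinear bound is compatible with differential privacy against this attacker.

**Proposition 2 (after [10]).** *Suppose that changing a user's context changes the probability of any event about that user's recommended item by a factor of at most $e^\varepsilon$. Then $\mathbb E[R(n)]\ge e^{-\varepsilon}T/2$ on an instance satisfying Assumptions 1–3 with $d_0=0$.*

*Proof:* Use the item tree above and deterministic rewards $\mu(x,c)=1-|x-c_1|$. Draw contexts independently, with $c_1$ uniform on $\{0,1\}$ and all other coordinates zero. Let $X$ be one user's item, and let $\mathbb E_j$ denote expectation given that this user has $c_1=j$. The expected gap is
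$$\tfrac12\big(\mathbb E_0[X]+\mathbb E_1[1-X]\big)\ge\tfrac12\big(\mathbb E_0[X]+e^{-\varepsilon}\mathbb E_0[1-X]\big)\ge\tfrac12e^{-\varepsilon}.\qquad\square$$

This is why we use joint privacy from now on.

## 4 Proposed Algorithm

### 4.1 Algorithm Description of Box-PriDO

We keep the item tree, dyadic context cells, optimism and one-hop sharing of T-PriDO. We refine items and contexts together, and each agent receives at most one estimate per region. The exponential mechanism and the noise tree are dropped.

**Boxes.** Let $l_h$ be the least integer $l\ge0$ with $L2^{-l}\le r_h$. Partition $\mathcal C$ into dyadic cubes of side $2^{-l_h}$, called *cells of depth $h$*. Their number is $M_h\le\max\{1,2L/r_h\}^{d_c}$, and $\mu(x,\cdot)$ varies by at most $r_h$ on each.

A *box of depth $h$* is a product $A\times P$ of a cluster and a cell of that depth. Its *children* are the boxes of depth $h+1$ inside it, and they partition it.

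**Parameters.** Let $H$ be the least $h\ge1$ with $r_h\le1/T$, and let $V$ be the number of boxes of depth less than $H$. Set
$$\ell=\ln(5VT^2),\qquad b=\frac{8k}{\varepsilon},\qquad s_h=\Big\lceil\frac{2\ell}{r_h^2}+\frac{2b\ell}{r_h}\Big\rceil .$$
Constants in $O(\cdot)$ depend only on $L_c,d_c,\psi,\gamma,C_0,d_0$. Since $H=O(\ln T)$ and $V\le2^HM_H$, we have $\ell=O(\ln T)$.

**Statistics.** A *pair* $(a,v)$ consists of an agent and a box of depth $h<H$. For each pair, the TTP lists in order the rewards from all plays of $v$ by agents in $\mathrm N_a$. After round $t$, let $Q_t$ be the length of this list and $S_t$ the sum of its first $\min\{s_h,Q_t\}$ entries. Each pair has its own independent hidden variables $Z_0,\dots,Z_n,Z'$, with Laplace density $e^{-|z|/b}/(2b)$.

**Algorithm 1: Box-PriDO, for agent $a$.** Initially the boxes of depth $0$ are *active*, with index $+\infty$. In round $t$:

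1. *Recommendation.* Observe $c$. Among the active boxes $A\times P$ with $c\in P$, *play* one of largest index, breaking ties by a fixed rule. Recommend an item drawn from a fixed distribution on $A$. Report the box and the reward to the TTP.

2. *Test.* After all agents have reported, the TTP tests every box $v$ of depth $h<H$ that was active for $a$ at the start of the round. It announces that $v$ *closes* for $a$ if
$$Q_t+Z_t\ge s_h+2b\ell+Z_0 .\tag{3}$$

3. *Update.* If $v$ closes, the TTP publishes $\hat\mu=(S_t+Z')/s_h$. Agent $a$ replaces $v$ by its children and gives each the permanent index $\Phi=\hat\mu+3r_h$.

The active boxes of each agent always partition $\mathcal I\times\mathcal C$.

### 4.2 Differential Privacy

**Theorem 2.** *Box-PriDO is $\varepsilon$-jointly differentially private.*

*Proof:* Condition on the random seeds used to draw items, and fix a possible transcript. It determines all active boxes and indices. Together with a user's own record, it therefore determines that user's box, item and reward. So, for a given array of records, it determines every list.

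By induction on rounds, the run produces this transcript exactly when the noise of each pair gives the prescribed answers on these lists. The density of the transcript is thus a product of one factor per pair.

Now change one record at agent $a_0$, keeping the transcript fixed. Only that user's play can change, say from box $v$ to box $v'$, possibly equal. Only the factors of $(a,v)$ and $(a,v')$ with $a\in\mathrm N_{a_0}$ are affected, and there are at most $2k$ of them. Each affected list undergoes one insertion, deletion or replacement. Every $Q_t$ changes by at most $1$. So does every $S_t$, because at most one number in $[0,1]$ enters the sum and at most one leaves.

For an affected pair, shift $Z_0$ up by $1$. If the box closes in round $t$, also shift $Z_t$ up by $2$. Under the new records, the shifted noise gives the same outcomes of (3). These shifts change the noise density by a factor of at most $e^{3/b}$. The density of $\hat\mu$, if it is published, changes by a factor of at most $e^{1/b}$. The overall ratio is at most $e^{2k\cdot4/b}=e^\varepsilon$.

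The other users' items are the same function of the transcript under both arrays. Integrating over transcripts and seeds completes the proof. □

### 4.3 Regret Analysis

We use the Hoeffding–Azuma inequality [20]: if each of $s$ martingale differences lies, conditionally on the past, in an interval of length $1$, then their sum exceeds $z$ in absolute value with probability at most $2e^{-2z^2/s}$.

Let $\mathcal G$ be the event that both of the following hold for every pair, with $h$ the depth of its box:

- All its Laplace variables have absolute value at most $b\ell$.
- If its list reaches length $s_h$, the average of the first $s_h$ rewards is within $r_h/2$ of the average of their conditional means.

**Lemma 1.** $\mathbb P(\mathcal G)\ge1-1/T$.

*Proof:* Each Laplace bound fails with probability $e^{-\ell}$. Whether a reward joins a list is decided before the reward is drawn. Hence the first $s_h$ centered entries, padded with zeros if necessary, are martingale differences. The second condition thus fails with probability at most $2e^{-s_hr_h^2/2}\le2e^{-\ell}$. The total is at most $mV(n+4)e^{-\ell}\le1/T$. □

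The next lemma says that deep boxes are played only where they are nearly optimal.

**Lemma 2.** *Let Assumptions 1 and 2 hold. On $\mathcal G$, suppose that an agent with context $c$ plays a child of a box $A\times P$ of depth $h$. Then some $y\in A$ has $\Delta(y,c)\le5r_h$, and every $x\in A$ has $\Delta(x,c)\le10r_h$.*

*Proof:* Consider any box that has closed for this agent and whose cell contains $c$. Let $g$ be its depth. By (3), its list had at least $s_g$ entries when it closed. Let $\bar\Delta$ be the average gap, at the context $c$, of the items behind the first $s_g$ entries.

The estimate $\hat\mu$ differs from $\mu_c^*-\bar\Delta$ by at most $2r_g$. Indeed, sampling contributes at most $r_g/2$, the noise at most $b\ell/s_g\le r_g/2$, and moving the contexts to $c$ at most $r_g$. So the index $\Phi$ of its children satisfies
$$r_g-\bar\Delta\ \le\ \Phi-\mu_c^*\ \le\ 5r_g-\bar\Delta.\tag{4}$$

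Let $x^*$ be optimal for $c$. The active box containing $(x^*,c)$ has index at least $\mu_c^*$. This is clear at depth $0$. Otherwise its parent's cluster contains $x^*$, so Assumption 1(b) gives $\bar\Delta\le r_g$ for that parent, and the left inequality in (4) applies.

The played box therefore also has index at least $\mu_c^*$. The right inequality in (4), applied to $A\times P$, gives $\bar\Delta\le5r_h$, so $y$ exists. For $x\in A$, Assumption 1(b) gives $\Delta(x,c)\le\Delta(y,c)+\max\{r_h,\Delta(y,c)\}\le10r_h$. □

The network enters through a greedy coloring.

**Lemma 3.** *On $\mathcal G$, the whole network plays each box of depth $h<H$ at most $\kappa_h:=\alpha(s_h+4b\ell)+m$ times.*

*Proof:* Discard each agent's last play of the box, which removes at most $m$ plays. Consider a remaining play, by agent $a$ in round $t$. The box did not close for $a$ in that round, so $Q_t<s_h+4b\ell$. This count includes the play itself and all earlier plays of the box by agents in $\mathrm N_a$.

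Color the remaining plays in order. A play by $a$ receives the least positive integer not given to an earlier play by an agent in $\mathrm N_a$. Every color is then less than $s_h+4b\ell$. Plays of one color belong to distinct, pairwise nonadjacent agents, so there are at most $\alpha$ of them. □

**Theorem 3.** *Under Assumptions 1–3, for every graph, every $\varepsilon>0$ and every $n\ge3$, Box-PriDO satisfies*
$$\mathbb E[R(n)]=O\Big(T\rho+\Big(\frac k\varepsilon+\frac m\alpha\Big)T\rho^2\Big),\qquad\rho=\Big(\frac{\alpha\ln T}{T}\Big)^{1/(d+2)}.\tag{5}$$

*Proof:* Work on $\mathcal G$. Fix a cell of depth $h\ge1$, with center $z$. Moving from any context in the cell to $z$ changes every mean by at most $r_h/2$, and hence every gap by at most $r_h$. By Lemma 2, if a box of depth $h$ over this cell is ever played, its parent's cluster contains an item $y$ with $\Delta(y,z)\le6r_{h-1}$. By Assumption 3, at most $2C_0r_{h-1}^{-d_0}M_h$ boxes of depth $h$ are ever played.

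Fix $0\le j<H$. A play costs at most $1$ at depth $0$, and at most $10r_{h-1}$ at depth $h\ge1$. In particular, every play deeper than $j$ costs at most $10r_j$. Apply Lemma 3 to the depths up to $j$, and Lemma 1 to the complement of $\mathcal G$:
$$\mathbb E[R(n)]\le1+M_0\kappa_0+20C_0\sum_{h=1}^{j}r_{h-1}^{1-d_0}M_h\kappa_h+10Tr_j.\tag{6}$$

Put $K=k/\varepsilon+m/\alpha$. Since $r_h\le\psi$ and $\alpha\ln T=T\rho^{d+2}$,
$$M_h=O(r_h^{-d_c}),\qquad\kappa_h=O\big(T\rho^{d+2}(r_h^{-2}+Kr_h^{-1})\big).$$
As $d\ge1$, the resulting geometric sums are dominated by their last terms. Thus
$$\mathbb E[R(n)]=O\big(Tr_j+T\rho^{d+2}(r_j^{-d-1}+Kr_j^{-d})\big).$$
If $\rho\le\psi$, take the largest $j$ with $r_j\ge\rho$. Then $r_j<\rho/\gamma$, and $j<H$ because $\rho>1/T$. This gives (5). If $\rho>\psi$, then $R(n)\le T\le T\rho/\psi$. □

**Remark 1.** For a fixed network and fixed $\varepsilon$, (5) has order $n(\ln n/n)^{1/(d+2)}$, and the algorithm does not need to know $d_0$ or $C_0$. With $u$ replaced by $u^{-1}$ and $\varrho$ held fixed, $B_1$ has order $n(\ln n/n)^\beta$. Our rate is at least as good whenever $pd_c\ge d_0+2$.

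In the case $d_0=0$, which [1] regards as typical, this covers every $p$ for which $B_3$ is sublinear, since that requires $pd_c>(3+2p)/(1+p)>2$. For Lipschitz rewards on the item space $[0,1]^{d_0}$, no smaller exponent than ours is possible in the worst case, even without privacy [5], [6].

**Remark 2.** The number $\alpha$ plays the role of $G_u$. It equals $1$, $\lfloor m/2\rfloor$, $m-1$ and $m$ for the complete graph, cycle, star and empty graph, as in [7, Cors. 1–4]. The same four values are listed in [1], with the star and the cycle interchanged.

## 5 Proposed Adaptive Algorithm

Following [7] and [1, Sec. 4], let $D$ be a dominating set. Form $|D|$ groups, one per dominator, by assigning every other agent to an adjacent dominator. Run Box-PriDO with one family of active boxes per group. For each box, a group has one list of its members' rewards and one set of noise variables. Take $b=8/\varepsilon$.

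**Theorem 4.** *This algorithm is $\varepsilon$-jointly differentially private. Under Assumptions 1–3, it satisfies (5) with $\alpha$ replaced by $|D|$ and $k$ replaced by $1$.*

*Proof:* Pairs now consist of a group and a box. In the proof of Theorem 2, a record affects at most two factors, so the ratio is at most $e^{8/b}=e^\varepsilon$. Lemmas 1 and 2 are unchanged. Lemma 3 applies to the disjoint union of cliques on the groups, whose independence number is $|D|$. The proof of Theorem 3 uses $k$ only through $b$, so it gives the stated bound. □

Every maximal independent set is dominating, so one can always take $|D|\le\alpha$. On a star, this replaces $m-1$ by $1$.

## 6 Conclusion

The printed regret bound of T-PriDO follows from boundedness of the rewards under condition (2), and it can fail otherwise. Sublinear regret with joint privacy holds for a modified algorithm under Assumptions 1–3, given a known horizon and a trusted third party. Its regret proof consists of one concentration bound, one comparison of indices, one coloring and a geometric sum.

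## References

[1] P. Zhou, K. Wang, L. Guo, S. Gong, and B. Zheng, "A privacy-preserving distributed contextual federated online learning framework with big data support in social recommender systems," *IEEE TKDE*, accepted version, DOI 10.1109/TKDE.2019.2936565.

[2] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *JMLR*, vol. 12, 2011.

[3] M. G. Azar, A. Lazaric, and E. Brunskill, "Online stochastic optimization under correlated bandit feedback," *Proc. ICML*, 2014.

[4] J.-B. Grill, M. Valko, and R. Munos, "Black-box optimization of noisy functions with unknown smoothness," *Proc. NIPS*, 2015.

[5] A. Slivkins, "Contextual bandits with similarity information," *JMLR*, vol. 15, 2014.

[6] T. Lu, D. Pál, and M. Pál, "Contextual multi-armed bandits," *Proc. AISTATS*, 2010.

[7] R. K. Kolla, K. Jagannathan, and A. Gopalan, "Collaborative learning of stochastic bandits over a social network," arXiv:1602.08886, 2016.

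[8] T. Lykouris, É. Tardos, and D. Wali, "Feedback graph regret bounds for Thompson sampling and UCB," arXiv:1905.09898, 2019.

[9] W. Li, Q. Song, J. Honorio, and G. Lin, "Federated X-armed bandit," arXiv:2205.15268, 2022.

[10] R. Shariff and O. Sheffet, "Differentially private contextual linear bandits," *Proc. NeurIPS*, 2018.

[11] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," *Proc. ITCS*, 2014.

[12] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[13] T. Sajed and O. Sheffet, "An optimal private stochastic-MAB algorithm based on an optimal private stopping rule," *Proc. ICML*, 2019.

[14] C. Dwork, M. Naor, O. Reingold, and G. N. Rothblum, "Pure differential privacy for rectangle queries via private partitions," *Proc. ASIACRYPT*, 2015.

[15] X. Zhou, "A simple weighted regression for private linear contextual bandits," arXiv:2612.04644, 2026.

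[16] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," *Proc. STOC*, 2014.

[17] X. Chen, S. Miao, and Y. Wang, "Differential privacy in personalized pricing with nonparametric demand models," arXiv:2109.04615, 2021.

[18] Y. Ma, F. Jiang, Z. Zhao, H. Yang, and Y. Yu, "Locally private nonparametric contextual multi-armed bandits," arXiv:2503.08098, 2025.

[19] C. Q. Luu, "The price of joint differential privacy in bandits," arXiv:2612.44592, 2026.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, vol. 58, 1963.
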